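# Small Dataset Manipulations Can Entangle Near-Optimal SlowVAEs on Slow Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Zietlow, Rolínek and Martius observed that a small change of the training images lowers the disentanglement scores of SlowVAE, although this model is identifiable. We ask whether the training objective itself can be misled. We consider unrestricted networks, diagonal Gaussian posteriors, and $d$ factors that follow SlowVAE's own temporal prior. The step size $b$ tends to zero and the decoder noise $s$ satisfies $b^2\le s\ll b$. In this limit we prove three results.

(i) For even $d$ and a regular generator with orthogonal Jacobian columns, a smooth, factor-preserving manipulation of $d/2$ background pixels **forces every near-optimal SlowVAE to mix all factors in pairs at 45°**. Any size $\varepsilon\le1$ with $\log(\varepsilon/s)\gg(b/s)^d$ suffices, so $\varepsilon$ can tend to zero.

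(ii) For every fixed regular generator, whatever its local correlation structure, all near-optimal models recover the true factors.

(iii) No manipulation with $\log(\varepsilon/s)\ll(b/s)^2$ makes a linear entangled code with posterior width $O(s)$ near-optimal. For such codes and $d=2$, this matches our construction.

## 1 Introduction

Independent generating factors cannot be identified from i.i.d. observations without further assumptions (Hyvärinen and Pajunen, 1999; Locatello et al., 2019). Temporal structure is a standard remedy. Permutation Contrastive Learning (PCL; Hyvärinen and Morioka, 2017) exploits it through a classifier. SlowVAE (Klindt et al., 2021) builds it into the prior of a variational autoencoder. Both come with identifiability theorems.

Zietlow et al. (2021) found that the two react very differently to small, factor-preserving changes of the images. On Shapes3D, their manipulation lowers the Mutual Information Gap (MIG) of SlowVAE from 0.53 to 0.13, while that of PCL moves from 0.44 to 0.47. They concluded that SlowVAE relies on the same local variance structure as the $\beta$-VAE.

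An experiment cannot tell whether such a failure comes from the objective, the architecture or the optimizer. The strongest form of the finding would be a manipulation that defeats *every* nearly optimal model, of any capacity. There is a reason to doubt that one exists. The temporal prior favours the true factors by a fixed margin, and a flexible encoder can adapt to the local variance on a scale too fine for that prior to notice.

We show that, for slow and well-resolved sequences, this defence works against every fixed regular change of the generator. We then overcome it with a manipulation that **tears the data manifold into thin ribbons**. The tails of the Gaussian posterior force the ribbons to lie along latent axes, and this determines the whole representation. For an even number of factors and a generator with orthogonal Jacobian columns, the limiting MIG falls from 1 to 0. Relative to the decoder noise, the manipulation is exponentially large in a power of the step-to-noise ratio. We prove that an exponential size is unavoidable if a linear entangled code is to be near-optimal with posteriors as narrow as the noise.

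## 2 Related work

Three lines of work bear on our question.

**Inductive biases of VAEs.** Diagonal posteriors favour decoders with orthogonal Jacobian columns (Rolínek et al., 2019; Lucas et al., 2019; Allen, 2024). Reizinger et al. (2022) show that, for a regular decoder, the small-noise ELBO is a log-likelihood with a penalty on non-orthogonality. Dai and Wipf (2019) study VAEs of unrestricted capacity at small noise. We also let the networks vary arbitrarily with the noise level, so a decoder cannot be replaced by its linearization.

**Identifiability and robustness.** Klindt et al. (2021) prove that an injective SlowVAE generator which exactly matches the law of image pairs recovers the factors up to permutation and sign. That theorem does not involve the variational posterior. Buchholz and Schölkopf (2024) study identifiability for mixings close to local isometries. Zietlow et al. (2021) and Michlo et al. (2023) construct adversarial datasets and evaluate them experimentally. We know of no published theorem on the near-minimizers of the SlowVAE objective under dataset manipulations.

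**Tools.** Our bound on the reconstruction term is a form of the Shannon lower bound. Measure-preserving rotations of the latent space appear in Hyvärinen and Pajunen (1999). The passage from finite differences to gradients is in the spirit of Bourgain et al. (2001), and selecting a scale of approximate linearity is the idea of quantitative differentiation (Dorronsoro, 1985). The proof of Theorem 3 uses rounded shears (Paeth, 1986) and reveals Gaussian noise gradually, as in stochastic localization (Eldan, 2013).

## 3 Background

### 3.1 Quantifying Disentanglement

For each factor, the MIG takes the difference between its two largest mutual informations with single latent coordinates and divides by the entropy of the factor. It then averages over factors (Chen et al., 2018). We evaluate it with a fixed partition of the line into finitely many intervals (at least two), symmetric about zero and used for both factors and latents.

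Throughout, $\Pi$ denotes a signed permutation matrix. If a code $z$ approaches $\Pi w$ in probability, where $w$ is the vector of factors, its MIG tends to 1.

### 3.2 The SlowVAE Objective

The factors of two consecutive frames follow the model's own prior:
$$w\sim\mathcal N(0,I_d),\qquad w'=w+b\Delta .$$
Here $\Delta$ is independent of $w$ and has i.i.d. entries with density $e^{-|t|}/2$. A generator $G$ produces the images $x=G(w)$ and $x'=G(w')$.

A *model* consists of arbitrary measurable functions $\mu,\sigma,f$. The posterior is $q(\cdot\mid x)=\mathcal N(\mu(x),\operatorname{diag}\sigma(x)^2)$ on $\mathbb R^d$, and $f$ is the decoder. Draw $z$ and $z'$ independently from the posteriors of $x$ and $x'$. The loss is
$$\begin{aligned}\mathcal L_G={}&\frac{\mathbb E|x-f(z)|^2+\mathbb E|x'-f(z')|^2}{2s^2}+\beta\,\mathbb E\,\mathrm{KL}\big(q(\cdot\mid x)\,\|\,\mathcal N(0,I)\big)\\&+\gamma\,\mathbb E\,\mathrm{KL}\big(q(\cdot\mid x')\,\|\,p_b(\cdot\mid z)\big),\end{aligned}\tag{1}$$
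where $p_b(\cdot\mid z)$ is the law of $z+b\Delta$ for fixed $z$. The weights $\beta,\gamma>0$ are arbitrary and fixed.

### 3.3 Slow, Well-Resolved Sequences

All limits are taken along sequences with fixed $d$ and
$$b\to0,\qquad \kappa:=b/s\to\infty,\qquad s\ge b^2 .\tag{2}$$
Thus a step is small compared with the range of the factors, but large compared with the decoder noise. A sequence of models is *near-optimal* if $\mathcal L_G-\inf\mathcal L_G\to0$, where the infimum is over all models.

## 4 Methods

We first describe the admissible datasets, then the representation to be fostered, and finally the manipulation.

### 4.1 The Generative Process

A generator $g:\mathbb R^d\to\mathbb R^D$ is *regular* if it is a bi-Lipschitz embedding with a Lipschitz Jacobian. It stays fixed in the limit (2).

A *manipulation* replaces $g$ by $G=g+m$, where $m$ is measurable and may depend on $b$ and $s$. Its size is $\sup_w|m(w)|$ in the Euclidean norm, which also bounds the change of each pixel. It is *factor-preserving* if $G$ is injective. Our construction only writes to background pixels on which $g$ vanishes. We then write $G=(g,m)$, and injectivity is automatic.

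### 4.2 The Target Coordinates

Let $d=2k$, and define the orthogonal map $Ow=(u,v)$ by
$$u_i=\frac{w_{2i-1}+w_{2i}}{\sqrt2},\qquad v_i=\frac{w_{2i-1}-w_{2i}}{\sqrt2},\qquad i=1,\dots,k.$$
By symmetry, each factor has the same mutual information with two of these coordinates, and it is independent of the others. Every code $c\Pi Ow$ therefore has MIG zero. The temporal prior disfavours this code, because the mean absolute step of $u_i$ or $v_i$ is $3b/(2\sqrt2)$, against $b$ for a true factor.

### 4.3 Dataset Manipulations

Given a budget $\varepsilon\le1$ with $\log(\varepsilon/s)/\kappa^d\to\infty$, set
$$R=\Big\lfloor\sqrt{\varepsilon/(2ds)}\Big\rfloor,\quad \Lambda=\sqrt{(\log R)/d},\quad n=(\Lambda/\kappa^k)^{1/(d+2)},\quad A=n\Lambda.$$
All four tend to infinity. Eventually $A\le R$ and $n\le b^{-1/2}$.

The *ribbon* with label $\ell\in\mathbb Z^k$ is the set of $w$ with $\lfloor u_i/s\rfloor=\ell_i$ for all $i$. On this ribbon, define
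$$m_{0,i}(w)=A\,(u_i-s\ell_i)+2Rs\,(\ell_i\bmod R),\qquad i=1,\dots,k.\tag{3}$$
Then $|m_0|\le\varepsilon$. The manipulation $m$ is a mollification of $m_0$, fine enough that $m-m_0$ has mean square $o(s^2)$ at both $w$ and $w'$.

The intuition is as follows. The second term in (3) makes it expensive to confuse two ribbons. Each posterior then needs a guard zone, of order $\Lambda$ standard deviations wide, that decodes to its own ribbon. The first term widens the ribbons so that guard zones along their sides cost almost nothing. A short piece of a ribbon, however, is much smaller than a guard zone. The encoder therefore cannot afford to cut the ribbons and rearrange the pieces.

## 5 Results

We show that the manipulation works, that fixed regular changes of the generator do not, and that an exponential size is needed for sharp linear codes. The proofs are in the supplementary material.

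### 5.1 Effectiveness of the Manipulation

**Theorem 1 (Forced entanglement).** *Assume (2). Let $d$ be even and let $g$ be regular with orthogonal Jacobian columns. For $d=2$, regularity alone suffices. Let $\varepsilon\le1$ satisfy $\log(\varepsilon/s)/\kappa^d\to\infty$, and let $G=(g,m)$ be as in Section 4.3. Let $c>0$ solve*
$$\beta c^2+\tfrac{3}{2\sqrt2}\,\gamma c=\beta+\gamma .$$

*(a) Every near-optimal sequence of models satisfies*
$$\min_\Pi\ \mathbb E\,|z-c\,\Pi Ow|^2\to0 .$$

*(b) Some near-optimal sequence has $\mu(x)=cOw$ and $\sup|\sigma|=O(s)$.*

By Jensen's inequality, (a) also holds for the posterior mean. So the MIG of both the sampled and the mean representation tends to zero. One admissible choice is $\kappa=(\log(1/b))^{1/(2d)}$ with the vanishing size $\varepsilon=b^{0.9}$.

**The PCL objective is unaffected.** Its population loss depends on a feature map only through the composition of that map with $G$. Since $G$ is injective, the available codes and their losses are the same before and after the manipulation. The true factors remain optimal, because the log density ratio of consecutive to independent pairs is a sum over factors.

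### 5.2 Comparison to Changes of the Local Variance

**Theorem 2 (Recovery for regular generators).** *Assume (2). Let $g$ be any regular generator, with any $d$. Let $G=g+m$ be factor-preserving with $\sup|m|=o(s)$. Then every near-optimal sequence satisfies*
$$\min_\Pi\ \mathbb E\,|z-\Pi w|^2\to0 .$$

Taking $m=0$ shows that the datasets of Theorem 1 are disentangled before the manipulation. Moreover, no orthogonality is assumed. We may replace $g$ by any fixed regular modification of it, whatever this does to the local principal directions. In this limit, the success of the SlowVAE objective does not depend on their alignment.

### 5.3 Necessary Size of a Manipulation

**Theorem 3 (Lower bound for sharp linear codes).** *Assume (2). Let $g$ be Lipschitz and let $G=g+m$, with arbitrary $m$ of size at most $\varepsilon$. Fix an invertible matrix $B$ that is not a signed permutation. Suppose a sequence of models satisfies*
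$$\sup_w|\mu(G(w))-Bw|=o(b),\qquad \sup|\sigma|\le\eta,\qquad \eta^2\log(\kappa+\varepsilon/s)=o(b^2).$$
*Then*
$$\liminf\,(\mathcal L_G-\inf\mathcal L_G)\ \ge\ \tfrac\beta2\big(\|B\|_F^2-d\big)+\gamma\big(\mathbb E|B\Delta|_1-d\big)-(\beta+\gamma)\log|\det B|\ >0 .$$

In particular, such a code with $\eta=O(s)$ can be near-optimal only if $\varepsilon\ge s\exp(\Omega(\kappa^2))$. For $d=2$, Theorems 1(b) and 3 thus locate the threshold at which the code $cOw$, with posterior width $O(s)$, can be made near-optimal:
$$\log(\varepsilon/s)\asymp(b/s)^2 .$$

## 6 Conclusion

In the limit (2), identifiability does not protect the SlowVAE objective from vanishing, factor-preserving manipulations. The mechanism in our example is the tail of the Gaussian posterior. A fixed regular change of the local variance is not enough.

These results are asymptotic and concern the population objective with unrestricted networks. They do not determine what finite networks learn on Shapes3D. Two gaps remain. For $d>2$, the exponents in Theorems 1 and 3 differ. Also, Theorem 3 does not exclude that a smaller manipulation leads to entangled optima that are nonlinear, or blurred on the scale of a step.

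# Supplementary Material

## A Proofs

### A.1 The Formal Setting

Constants $C,c_0>0$ do not vary along the sequence (2), and $C$ may change from line to line. We write $h$ for differential entropy and $z=\mu+\sigma\odot\zeta$, with $\zeta$ standard normal. When $G$ is injective, we regard $\mu$ and $\sigma$ as functions of $w$.

We use three standard facts.

- *Gibbs' inequality.* We have $h(X)\le-\mathbb E\log r(X)+\log\int r$ for $r\ge0$, and likewise conditionally.
- *Gaussian Poincaré inequality.* For standard normal $\xi$, $\operatorname{Var}\psi(\xi)\le\mathbb E|\nabla\psi(\xi)|^2$, with equality only for affine $\psi$.
- *Its $L^1$ form.* We have $\mathbb E|\psi(\xi)-\mathbb E\psi(\xi)|\le C\,\mathbb E|\nabla\psi(\xi)|$.

Let $\rho,\rho'$ be the two reconstruction terms of (1). Put $S=h(z\mid w)$, $S'=h(z'\mid w')$ and $T=\mathbb E|z'-z|_1/b$. By convexity and the symmetry of the noise,
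$$\mathbb E|\mu(x')-\mu(x)|_1\le bT,\qquad \mathbb E|\sigma(x)|+\mathbb E|\sigma(x')|\le CbT.\tag{4}$$
All these quantities are finite when the loss is finite. From now on we drop a model-independent constant and write
$$\mathcal L=\rho+\rho'-\beta S-\gamma S'+\tfrac\beta2\mathbb E|z|^2+\gamma T.\tag{5}$$

Theorems 1 and 2 are proved together, with the following notation.

| Case | $G_0$ | $J(w)$ | $N$ | $O_*$ |
|---|---|---|---|---|
| plain (Theorem 2) | $g$ | $\det(\nabla g^\top\nabla g)^{1/2}$ | $1$ | $I$ |
| torn (Theorem 1) | $(g,m_0)$ | $A^k\prod_i\lvert\partial_{v_i}g\rvert$ | $3/(2\sqrt2)$ | $O$ |

In both cases, $G-G_0$ has mean square $o(s^2)$ at $w$ and at $w'$.

In the torn case the vectors $\partial_{v_i}g$ are orthogonal, since they involve disjoint pairs of Jacobian columns. Moreover, **the images of distinct ribbons under $G_0$ are at least $c_0Rs$ apart**. Indeed, if the labels differ modulo $R$, some $m_{0,i}$ differs by at least $(2R-A)s$. Otherwise some $u_i$ differs by at least $(R-1)s$, and $g$ is bi-Lipschitz.

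Finally, set
$$\theta=\beta+\gamma,\qquad \tilde s^2=\tfrac{\theta}{2}s^2,\qquad S_*=\tfrac d2\log(2\pi\tilde s^2)-\mathbb E\log J(w),$$
$$\mathcal E=h(z)-h(w),\qquad F(t)=d\big(-\theta\log t+\tfrac\beta2t^2+\gamma Nt\big).$$
The function $F$ has a unique minimizer $c>0$. It equals 1 in the plain case and the constant of Theorem 1 in the torn case. Since Gaussians maximize entropy,
$$\mathbb E|z|^2\ge d\,e^{2\mathcal E/d}.\tag{6}$$

### A.2 Proof of Theorems 1 and 2

The lemmas used here are proved in Section A.4. Lemmas 2 and 3 show that every near-optimal sequence has bounded $\mathcal E$, $\mathbb E|z|^2$ and $T$, and that
$$F(c)+o(1)\ \ge\ \mathcal L+\theta S_*\ \ge\ -\theta\mathcal E+\tfrac\beta2\mathbb E|z|^2+\gamma T-o(1).\tag{7}$$
It suffices to prove the asserted convergence along a further subsequence of any given subsequence. So assume that these three quantities converge, and let $t=\lim e^{\mathcal E/d}$.

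**Local structure.** Apply Lemma 4, with $n$ from Section 4.3 in the torn case and $n=b^{-1/2}$ in the plain case. It gives a smoothed encoder $\bar\mu$ and its Jacobian $M=\nabla\bar\mu(y)$ at a random point $y$ near $w$. Since $\mathbb E|M|\le C$, we may assume that $M$ converges in law to some $M_\infty$.

Lemma 5 gives $\mathbb E\log|\det M_\infty|\ge d\log t$. In the torn case, Lemma 6 shows that $M_\infty$ satisfies the hypothesis of Lemma 7. In both cases, with $\Delta$ independent of the matrices,
$$\lim T\ge\limsup\mathbb E|M\Delta|_1\ge\mathbb E|M_\infty\Delta|_1\ge dN\,\mathbb E|\det M_\infty|^{1/d}\ge dNt.\tag{8}$$
The four steps use Lemma 4(c), Fatou's lemma, Lemma 7 and Jensen's inequality.

By (6) and (8), the right side of (7) has limit at least $F(t)\ge F(c)$. Hence all these inequalities are asymptotically equalities. In particular $\inf\mathcal L+\theta S_*\to F(c)$. The models of Lemma 2 are therefore near-optimal, which proves Theorem 1(b).

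Equality also gives $t=c$ and $\mathbb E|z|^2\to dc^2$. By the equality cases of Jensen's inequality and Lemma 7, $M_\infty$ lies almost surely in the finite set
$$\mathcal W=\{c\,\Pi O_*:\ \Pi\text{ a signed permutation}\}.$$
The map $M\mapsto\mathbb E_\Delta|M\Delta|_1$ is a norm, and its expectations converge to that of $M_\infty$. So $M$ is uniformly integrable, and $\mathbb E\operatorname{dist}(M,\mathcal W)\to0$.

**Global structure.** The density of $y$ is bounded below on compact sets, so $\bar\mu$ is bounded in $W^{1,1}_{\rm loc}$. Along a subsequence it converges in $L^1_{\rm loc}$ to a map $H$. Since $\operatorname{dist}(\nabla\bar\mu,\mathcal W)\to0$ in $L^1_{\rm loc}$, this map is Lipschitz, with $\nabla H\in\operatorname{conv}\mathcal W$ almost everywhere. By Lemma 4(a), $z-H(w)\to0$ in probability.

The limits of $h(z)$ and $\mathbb E|z|^2$ show that the relative entropy of $z$ with respect to $\mathcal N(0,c^2I)$ tends to zero. Thus $H(w)\sim\mathcal N(0,c^2I)$, and
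$$dc^2=\sum_j\operatorname{Var}H_j(w)\le\mathbb E\|\nabla H(w)\|_F^2\le dc^2.$$
Equality in the Poincaré inequality makes $H$ affine, and its mean is zero. Its matrix has maximal Frobenius norm in $\operatorname{conv}\mathcal W$, so it belongs to $\mathcal W$. Convergence in probability, together with convergence of second moments, gives $\mathbb E|z-H(w)|^2\to0$. ∎

### A.3 Proof of Theorem 3

We may assume that the loss is finite. We turn the given model into one that encodes the true factors. Put
$$\Gamma^2=12\log(\kappa+\varepsilon/s),\qquad \delta=\sqrt{\eta\Gamma b}.$$
Then $\eta\Gamma\ll\delta\ll b$. The Gaussian tail bound $\mathbb E[(1+|\zeta|^2)\mathbf 1_{|\zeta|>\Gamma}]\le Ce^{-\Gamma^2/4}$ gives
$$(\varepsilon+b)^2\,\mathbb E\big[(1+|\zeta|^2)\mathbf 1_{|\zeta|>\Gamma}\big]=o(s^2).\tag{9}$$

**Clipping the decoder.** Replace $f(z)$ by its projection onto the ball of radius $\varepsilon+b$ around $g(B^{-1}z)$. For all $w$ and $z$ we then have
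$$|G(w)-f(z)|\le2\varepsilon+b+C|z-Bw|.\tag{10}$$
When $|\zeta|\le\Gamma$, the ball contains $G(w)$, so the error does not increase. By (9) and (10), the remaining event costs $o(1)$.

**Rearranging cubes.** Let $a=|\det B|^{1/d}$. The matrix $aB^{-1}$ is a product of elementary shears and possibly a sign change. Rounding each shear gives a bijection of $\mathbb Z^d$ at bounded distance from $aB^{-1}$.

Take a grid of cubes of side $\delta$, shifted uniformly at random in $[0,\delta)^d$, and permute its cubes by this bijection. We obtain a bijection $\Psi$ of $\mathbb R^d$ that is a translation on each cube and satisfies
$$|\Psi(z)-aB^{-1}z|\le C\delta .$$

**Avoiding the cuts.** Let $\zeta_i\sim\mathcal N(0,3\cdot4^{-i}I)$, $i\ge1$, be independent and shared by all inputs. For $i\ge0$ set $\mu_i=\mu+\sigma\odot(\zeta_1+\dots+\zeta_i)$. Let $\iota$ be the first $i$ at which $\mu_i$ is farther than $2^{-i}\eta\Gamma$ from all cube faces. Because the grid is randomly shifted,
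$$\mathbb P(\iota>i)\le 2d\,2^{-i}\eta\Gamma/\delta,\qquad\text{so}\qquad \mathbb E\iota\to0.$$
The tail $\sum_{j>i}\zeta_j$ has covariance $4^{-i}I$, and $\iota$ is a stopping time. Hence, for each input and a fresh $\zeta$, the point $\mu_\iota+2^{-\iota}\sigma\odot\zeta$ has the original posterior law.

**The new model.** Use the mean $\Psi(\mu_\iota)/a$, the standard deviations $2^{-\iota}\sigma/a$, and the decoder $z\mapsto f(\Psi^{-1}(az))$. We average its loss over the shared randomness.

If $|\zeta|\le\Gamma$, no face is crossed and the output is $f(\mu_\iota+2^{-\iota}\sigma\odot\zeta)$. Otherwise $f$ is evaluated within $C(\delta+\eta|\zeta|)$ of $\mu_\iota$, and (9) and (10) apply. So the reconstruction terms increase by at most $o(1)$.

Both $S$ and $S'$ change by $-d\log a-o(1)$. In $L^2$, the old code is $Bw+o(b)$ and the new code is $w+o(b)$, and likewise in the second frame. By (5), the average loss decreases by at least the stated amount, up to $o(1)$. Some realization of the shared randomness does at least as well.

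Finally, $\|B\|_F^2\ge da^2$, and $\mathbb E|B\Delta|_1\ge da$ by Lemma 7. The stated amount is therefore at least $F(a)-F(1)\ge0$, with $N=1$. It vanishes only if $a=1$ and equality holds in Lemma 7, which would make $B$ a signed permutation. ∎

### A.4 Auxiliary Statements

**Lemma 1 (Volume near an image).** *For $\alpha\in\{\frac12,1\}$, let*
$$K_\alpha(w,x)=J(w)\Big(\frac{\alpha}{2\pi\tilde s^2}\Big)^{d/2}\exp\Big(-\frac{\alpha|G_0(w)-x|^2}{2\tilde s^2}\Big).$$
*Then $\sup_x\int K_\alpha(w,x)\,dw\le1+o(1)$.*

*Proof.* In the plain case, let $g(w_0)$ be a point of the image of $g$ closest to $x$. Then $|g(w)-x|\ge|w-w_0|/C$, so the region $|w-w_0|>s\log(1/s)$ contributes $o(1)$. In the remaining region, replace $g$ by its linearization and $J$ by $J(w_0)$. The error is $O(s\log^{d+2}(1/s))$, and the resulting Gaussian integral is at most 1.

In the torn case, consider one ribbon. Integrate first over $v$, using the plain case for $g(u,\cdot)$. Then integrate over $u$, on which $m_0$ is affine with Jacobian $AI_k$. The result is at most $1+o(1)$.

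All ribbons but at most one have images at distance at least $c_0Rs/2$ from $x$. Use half of the exponent for this distance and the other half to integrate the $g$-component. Together these ribbons contribute at most $CA^ke^{-R^2/C}=o(1)$. ∎

**Lemma 2 (Good models).** *There are models with $\mathcal L+\theta S_*\le F(c)+o(1)$. In the torn case they have $\mu=cOw$ and $\sup|\sigma|=O(s)$.*

*Proof.* We construct models with three properties in both frames:

- The code is $cO_*w+o(b)$ in $L^2$, with $w'$ in place of $w$ in the second frame.
- The mean squared error in reconstructing $G_0$, and hence $G$, is at most $d\tilde s^2+o(s^2)$.
- The posterior entropy is at least $S_*+d/2+d\log c-o(1)$.

Each coordinate of $O_*\Delta$ has mean absolute value $N$, so substitution in (5) then proves the lemma.

We use two simple facts. First, $\mathbb E\log J(w')-\mathbb E\log J(w)\to0$. Second, modulo a cubic lattice of vanishing mesh, the density of $w$ is at most $1+o(1)$ times the uniform density. The same holds for $w'$, an independent translate of $w$.

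*Torn case.* Let $D_i$ be the distance from $u_i$ to $s\mathbb Z$. Take $\mu=cOw$, $f(z)=G_0(O^\top z/c)$ and, outside a null set,
$$\sigma_{u_i}=c\min\Big(\frac{\tilde s}{A},\frac{D_i}{\sqrt n\,\Lambda}\Big),\qquad \sigma_{v_i}=\frac{c\,\tilde s}{|\partial_{v_i}g|}.$$
The noise leaves the ribbon with probability at most $dR^{-n/(2d)}$. The squared error in $m_0$ is then at most $CR^4s^2$, so this event is negligible. Otherwise $m_0$ contributes at most $k\tilde s^2$ in expectation. By Taylor's formula, $g$ contributes $k\tilde s^2+o(s^2)$. The entropy lost by taking the minimum is at most $\sum_i\mathbb E\log^+\!\big(Cs/(\sqrt nD_i)\big)\to0$.

*Plain case.* Fix $\chi>0$. Choose finitely many disjoint closed balls in the open unit cube, of total volume at least $1-\chi$. Scale them by $\delta=s\sqrt\kappa=o(b)$ and repeat them periodically.

Let $\Psi$ rotate each ball about its centre, so that $f=g\circ\Psi^{-1}$ has orthogonal Jacobian columns at that centre. Outside the balls, let $\Psi$ be the identity. With $D(w)$ the distance to the union of the spheres, take
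$$\mu=\Psi(w),\qquad \sigma_j=\min\big(\tilde s/|\partial_jf(\mu)|,\ \kappa^{-1/4}D(w)\big).$$
No sphere is crossed if $|\zeta|<\kappa^{1/4}$, and Taylor's formula gives the required error. On the complementary event the error is at most $Cs(\sqrt\kappa+|\zeta|)$, which contributes $o(s^2)$ in mean square.

The product $\prod_j|\partial_jf(\mu)|$ is $(1+o(1))J(w)$ inside the balls and at most $CJ(w)$ outside. Taking the minimum loses at most $d\,\mathbb E\log^+(C\kappa^{-1/4}\delta/D)\to0$ in entropy. So the entropy bound holds up to $C\chi$. Let $\chi\to0$ slowly. ∎

**Lemma 3 (Lower bound on the loss).** *Suppose $\mathcal L+\theta S_*\le C$, and let $\rho_0=\mathbb E|G_0(w)-f(z)|^2/(2s^2)$. Then the quantities*
$$\rho_0,\qquad \mathbb E|z|^2,\qquad T,\qquad|\mathcal E|,\qquad \mathbb E\Big|\log\Big(s^{-d}J(w)\prod_j\sigma_j(w)\Big)\Big|$$
*are bounded, and the second inequality in (7) holds.*

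*Proof.* Let $\varphi$ be the standard normal density and $p=db^2$. By the symmetry of $\Delta$, the density of $w'$ at a point $t$ is
$$\varphi(t)\,\mathbb E\big[\cosh(b\,t\cdot\Delta)\,e^{-b^2|\Delta|^2/2}\big]\ge(1-p)\varphi(t).$$
So the law of $w'$ is a mixture of the law of $w$ and another law, with weights $1-p$ and $p$. This gives $\rho'\ge(1-p)\rho$. By Jensen's inequality and (4), it also gives
$$S'\le(1-p)S+pd\log(CbT/p)\le(1-p)S+o(1)(1+T).$$
We have $\rho\ge(1-o(1))\rho_0-o(1)$. Also $pS_*\to0$, since $|S_*|=O(\log(1/b))$. Therefore
$$\mathcal L+\theta S_*\ge(2-o(1))\rho_0-(\theta-\gamma p)(S-S_*)+\tfrac\beta2\mathbb E|z|^2+(\gamma-o(1))T-o(1).\tag{11}$$

Now $S=\mathcal E+h(w\mid z)$. Gibbs' inequality with the kernel $K_\alpha(\cdot,f(z))$ gives
$$S-S_*\le\mathcal E+2\alpha\rho_0/\theta-\tfrac d2\log\alpha+o(1).$$
Insert this in (11). The choice $\alpha=\frac12$, together with (6), bounds the first four quantities. The choice $\alpha=1$ then gives the inequality in (7).

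Let $Y$ denote the logarithm in the fifth quantity. By (11), $S-S_*\ge-C$, which means $\mathbb EY\ge-C$. The variable
$$X=\log\frac{\varphi(z)K_1(w,f(z))}{\varphi(w)\,q(z\mid w)}$$
satisfies $\mathbb Ee^X\le1+o(1)$ by Lemma 1. Expanding the Gaussian densities shows that $\mathbb E|X-Y|\le C$. Thus $\mathbb EY^+\le C$, and so $\mathbb E|Y|\le C$. ∎

The next lemma uses only the two prior terms of the loss. It shows that even a discontinuous encoder is approximately linear at some scale above the step size.

**Lemma 4 (A scale of linearity).** *Suppose $\mathbb E|z|^2+T\le C$, and let $n\to\infty$ with $n\le b^{-1/2}$. There are a scale $\tau$ with $b\ll\tau\le nb$ and a smooth map $\bar\mu$ with the following properties. Write $w=y+\tau\xi$, with independent $y\sim\mathcal N(0,(1-\tau^2)I)$ and $\xi\sim\mathcal N(0,I)$. Put $M=\nabla\bar\mu(y)$ and $Z=(z-\bar\mu(y))/\tau$. Then:*

*(a) $\mathbb E|Z|+\mathbb E|M|\le C$;*

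*(b) $Z-M\xi\to0$ in probability;*

*(c) $\mathbb E|M\Delta|_1\le T+o(1)$.*

*Proof.* Let $\tilde\mu=\mu\mathbf 1_{|w|\le b^{-1/4}}$. The probability that $w$ or $w'$ leaves this ball is smaller than any power of $b$. On that event, $|\tilde\mu(w')-\tilde\mu(w)|_1\le|\mu(w')-\mu(w)|_1+|\mu(w)|_1$. So (4) and Cauchy–Schwarz give
$$\mathbb E|z-\tilde\mu(w)|\le Cb,\qquad \mathbb E|\tilde\mu(w')-\tilde\mu(w)|_1\le bT+o(b).\tag{12}$$

*Translations.* Let $\omega(t)=\mathbb E|\tilde\mu(w+t)-\tilde\mu(w)|$. Within distance 1 of the support of $\tilde\mu$, a shift of length at most $b^{1/4}$ changes the Gaussian density by a bounded factor. Hence
$$\omega\Big(\sum_i t_i\Big)\le C\sum_i\omega(t_i)\qquad\text{whenever }\sum_i|t_i|\le b^{1/4}.$$
By (12), the average of $\omega$ over the ball of radius $2b$ is at most $Cb$. For $|t|\le b$, write $t=t_1+(t-t_1)$ and average over $|t_1|\le b$. This gives $\omega(t)\le Cb$. Subdividing longer vectors gives $\omega(t)\le C(|t|+b)$ for $|t|\le b^{1/4}$.

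*Smoothing.* For any $\tau\in[b,\sqrt b]$, let $\bar\mu(y)=\mathbb E_\xi\,\tilde\mu(y+\tau\xi)$. The density of $y$ is at most $C$ times that of $w$. Use the bound on $\omega$ when $|\xi|\le b^{-1/4}$, and Cauchy–Schwarz otherwise, to get $\mathbb E[|\tilde\mu(w)-\tilde\mu(y)|e^{2|\xi|}]\le C\tau$. By Jensen's inequality $\mathbb E|\bar\mu(y)-\tilde\mu(y)|\le C\tau$, so
$$\mathbb E\big[|\tilde\mu(w)-\bar\mu(y)|\,e^{2|\xi|}\big]\le C\tau.\tag{13}$$
Since $\tau M=\mathbb E[(\tilde\mu(w)-\bar\mu(y))\xi^\top\mid y]$, this proves (a).

For $|t|\le1$, the Gaussian shift formula gives
$$\bar\mu(y+\tau t)-\bar\mu(y)-\tau Mt=\mathbb E\big[(\tilde\mu(w)-\bar\mu(y))(e^{t\cdot\xi-|t|^2/2}-1-t\cdot\xi)\,\big|\,y\big].$$
By (13), the $L^1$ norm of this expression is at most $C\tau|t|^2$. Take $t=b\Delta/\tau$, and apply Jensen's inequality to (12) conditionally on $y$ and $\Delta$. We obtain
$$T+o(1)\ge\mathbb E\big[|M\Delta|_1\mathbf 1_{|\Delta|\le\tau/b}\big]-Cb/\tau.$$
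With (a), this proves (c) whenever $\tau/b\to\infty$.

*Choosing the scale.* Let $r=\lceil\sqrt{\log n}\rceil$ and $\tau_i=bn^{i/r}$ for $1\le i\le r$. Consecutive ratios tend to infinity. Realize $w$ as a Brownian motion at time 1, and let $y_i$ be its value at time $1-\tau_i^2$. The corresponding maps $\bar\mu_i$ and matrices $M_i$ satisfy
$$\mathbb E[\bar\mu_i(y_i)\mid y_{i+1}]=\bar\mu_{i+1}(y_{i+1}),\qquad \mathbb E[M_i\mid y_{i+1}]=M_{i+1}.$$
Let $\psi(M)=(1+\|M\|_F^2)^{1/2}$. The numbers $\mathbb E\psi(M_i)$ are bounded and nonincreasing in $i$. So for some $i$,
$$\mathbb E\big[\psi(M_i)-\psi(M_{i+1})-\nabla\psi(M_{i+1})\cdot(M_i-M_{i+1})\big]\le C/r\to0.$$
The integrand is nonnegative. For fixed $K,\chi>0$, strict convexity bounds it below by a positive multiple of $|M_i-M_{i+1}|$ when $|M_{i+1}|\le K$ and $|M_i-M_{i+1}|\ge\chi$. Since $M_{i+1}$ is tight, it follows that $\mathbb E[|M_i-M_{i+1}|\mid y_{i+1}]\to0$ in probability.

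The $L^1$ Poincaré inequality, applied conditionally on $y_{i+1}$, now shows that
$$\big(\bar\mu_i(y_i)-\bar\mu_{i+1}(y_{i+1})-M_{i+1}(y_i-y_{i+1})\big)/\tau_{i+1}\to0$$
in probability. Both $z-\bar\mu_i(y_i)$ and $w-y_i$ are $O(\tau_i)=o(\tau_{i+1})$ in $L^1$. Thus (b) holds for $\tau=\tau_{i+1}$. ∎

**Lemma 5 (Entropy at that scale).** *In the setting of Lemma 4, suppose that $\mathcal E$ has a finite limit and that $M\to M_\infty$ in law.*

*(a) $\lim\mathcal E\le\mathbb E\log|\det M_\infty|$. In particular, $M_\infty$ is almost surely invertible.*

*(b) If measurable sets $X_y\subset\mathbb R^d$ have volumes tending to zero uniformly in $y$, then $\mathbb P(Z\in X_y)\to0$.*

*Proof.* The data processing inequality $I(z;y)\le I(w;y)$ reads
$$\mathcal E\le h(Z\mid y)-h(\xi).\tag{14}$$
Let $r_0$ be the probability density proportional to $(1+|Z|)^{-d-1}$.

For (a), apply Gibbs' inequality with the density $(1-\chi)\mathcal N(0,MM^\top+\chi I)+\chi r_0$. Its negative logarithm is continuous in $(Z,M)$, bounded below, and at most $C_\chi+(d+1)\log(1+|Z|)$. It is therefore uniformly integrable. Since $(Z,M)\to(M_\infty\xi,M_\infty)$ in law, with $\xi$ independent of $M_\infty$,
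$$\limsup h(Z\mid y)\le h(\xi)-\log(1-\chi)+\tfrac12\mathbb E\log\det(M_\infty M_\infty^\top+\chi I).$$
Let $\chi\downarrow0$ and use monotone convergence.

For (b), let $\alpha\to0$ bound the volumes. Gibbs' inequality with $\alpha^{-1}\mathbf 1_{X_y}+r_0$ gives $h(Z\mid y)\le C-\mathbb P(Z\in X_y)\log(1/\alpha)$. The left side is bounded below by (14). ∎

**Lemma 6 (Ribbons follow latent axes).** *In the torn case, assume the hypotheses of Lemmas 3 and 5, with $n$ from Section 4.3. Then almost surely $M_\infty$ maps $V=\{w:u=0\}$ onto a subspace spanned by $k$ coordinate axes.*

*Proof.* Let $\Omega_\ell$ be the set of codes that $f$ sends to distance less than $c_0Rs/2$ from the image of ribbon $\ell$. These sets are disjoint. Write $\ell(w)$ for the label of $w$. Since $\rho_0\le C$, we have $\mathbb P(z\notin\Omega_{\ell(w)})\le C/R^2$. Together with (4) and Lemma 3, this shows that with probability tending to one,
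$$q(\Omega_{\ell(w)}^c\mid w)\le\frac1R,\qquad \max_j\sigma_j\le\tau,\qquad \prod_j\sigma_j\ge\frac{s^d}{nA^k}.\tag{15}$$

Fix $K\ge1$ and let $Q_y=\bar\mu(y)+\tau[-K,K]^d$. Call an outcome *typical* if (15) holds and $\mu(w),z\in Q_y$. This has probability at least $1-C/K-o(1)$. Call coordinate $j$ *long* if $\Lambda\sigma_j\ge2K\tau$.

*Step 1: at least $k$ coordinates are long.* For a typical outcome, consider the box centred at $\mu(w)$ with half-widths $\min(\Lambda\sigma_j,2K\tau)$. It lies in the concentric cube $3Q_y$. On this box the posterior density is at least $R^{-1/2}/(C\prod_j\sigma_j)$, because $e^{-d\Lambda^2/2}=R^{-1/2}$. By (15), the part of the box outside $\Omega_{\ell(w)}$ has volume at most $CR^{-1/2}\prod_j\sigma_j$.

If fewer than $k$ coordinates are long, at least $k+1$ are not. The box then has volume at least $\Lambda^{k+1}\prod_j\sigma_j$, so
$$\operatorname{vol}(\Omega_{\ell(w)}\cap3Q_y)\ge\frac{\Lambda^{k+1}s^d}{2nA^k}.\tag{16}$$
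Given $y$, each label has probability at most $(s/\tau)^k$. Since the sets $\Omega_\ell$ are disjoint, the left side of (16) has expectation at most
$$(6K\tau)^d(s/\tau)^k\le C_K(n\kappa)^ks^d.$$
By Markov's inequality, (16) has probability at most $C_Kn^{d+1}\kappa^k/\Lambda=C_K/n\to0$.

*Step 2: a long coordinate is not needed to read the label.* Fix $j$. Given $y$ and the other coordinates $z_{-j}$, consider the segment on which the $j$-th coordinate ranges over $\bar\mu_j(y)+\tau[-K,K]$. Let $\hat\ell(y,z_{-j})$ be the label whose set $\Omega_\ell$ covers more than half of this segment. Set it to zero if there is none.

Fix $(w,y)$ such that (15) holds, $\mu(w)\in Q_y$ and $j$ is long. The density of $z_j$ on the segment is at least $R^{-1/2}/(C\tau)$. If $\hat\ell\ne\ell(w)$, at least half of the segment lies outside $\Omega_{\ell(w)}$. Given such a $z_{-j}$, the event $z\notin\Omega_{\ell(w)}$ then has probability at least $R^{-1/2}/C$. Comparing with (15) gives
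$$\mathbb P\big(\hat\ell\ne\ell(w)\mid w,y\big)\le CR^{-1/2}.$$

*Step 3: long axes are tangent to the ribbons.* Write $u=Pw$. By Lemma 5(a), $M$ is invertible with probability tending to one, and $M^{-1}$ is tight. So $M^{-1}Z-\xi\to0$ in probability. If $\hat\ell=\ell(w)$, then $P\xi=(s\hat\ell-Py)/\tau+O(s/\tau)$.

Hence there is a sequence $\alpha\to0$ with the following property. Outside an event of probability $o(1)$, every typical outcome with $j$ long satisfies
$$\big|PM^{-1}Z-(s\hat\ell-Py)/\tau\big|\le\alpha.\tag{17}$$
The label $\hat\ell$ does not depend on $Z_j$. Fix $\chi>0$, and consider a $y$ with $|PM^{-1}e_j|>\chi$. Given $Z_{-j}$, condition (17) confines $Z_j$ to an interval of length at most $2\alpha/\chi$. The points $Z\in[-K,K]^d$ that satisfy (17) thus form a set of vanishing volume. By Lemma 5(b),
$$\mathbb P\big(\text{typical},\ j\text{ long},\ |PM^{-1}e_j|>\chi\big)\to0.$$

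Combine this with Step 1. With probability at least $1-C/K-o(1)$, at least $k$ indices satisfy $|PM^{-1}e_j|\le\chi$. Pass to the limit, and then let $K\to\infty$ and $\chi\to0$. Almost surely, $M_\infty^{-1}$ maps $k$ coordinate axes into $V=\ker P$, which has dimension $k$. ∎

**Lemma 7 (Temporal cost of a matrix).** *Let $M$ be invertible. In the torn case, suppose also that $MV$ is spanned by $k$ coordinate axes. Then*
$$\mathbb E|M\Delta|_1\ge dN|\det M|^{1/d},$$
*with equality only if $M$ is a positive multiple of some $\Pi O_*$.*

*Proof.* Suppose that $X_i=Y_i\zeta_i$ are i.i.d., where $Y_i>0$ is integrable, non-constant and independent of the standard normal $\zeta_i$. For a unit vector $a$, concavity of the square root gives
$$\mathbb E|a\cdot X|=\mathbb E|\zeta_1|\ \mathbb E\Big(\sum_ia_i^2Y_i^2\Big)^{1/2}\ge\mathbb E|\zeta_1|\sum_ia_i^2\,\mathbb EY_i=\mathbb E|X_1|.\tag{18}$$
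Equality requires $a$ to lie on a coordinate axis. A Laplace variable has this form, with $Y_i^2$ exponential. In the plain case, apply (18) to each row of $M$, and then use the AM–GM and Hadamard inequalities. Equality forces the rows to have equal lengths and to lie on distinct axes.

In the torn case, write $O\Delta=(\Delta^u,\Delta^v)$. Each of the two blocks has i.i.d. entries of the above form. Their mean absolute value is $N$, since $\Delta_1+\Delta_2$ has density $(1+|t|)e^{-|t|}/4$. The joint law is unchanged when $\Delta^u$ changes sign. So for a row $(a,a')$ of $MO^\top$,
$$\mathbb E|a\cdot\Delta^u+a'\cdot\Delta^v|=\mathbb E\max\big(|a\cdot\Delta^u|,|a'\cdot\Delta^v|\big)\ge\mathbb E|a'\cdot\Delta^v|,$$
and the inequality is strict unless $a=0$.

By hypothesis, $k$ of the rows have $a'=0$, so $MO^\top$ is block triangular up to row order. Setting $a=0$ in the other $k$ rows preserves the determinant and does not increase the cost. For the resulting block diagonal matrix, (18), AM–GM and Hadamard's inequality give the claim and its equality case as before. ∎
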